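# A Graph Laplacian Preconditioner for Planar Mortar Finite Element Problems: Nearly Linear Cost at High Contrast When the Interfaces Are Resolved

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the total cost of solving the standard $P_1$ mortar discretization of a scalar elliptic problem in two dimensions. The coefficient has contrast $\eta$ and may jump inside the subdomains, across the interfaces and along them. The meshes are shape regular, and the two meshes on each interface are quasi-uniform and of comparable size. We show that wherever a local resolution condition holds on a scale of $O(\log\eta)$ interface elements, a whole block of mortar constraints can be replaced by one edge of a weighted graph. The resulting preconditioner has condition number $O(\log^2\eta)$, independently of $H/h$ and of the number of subdomains. If $\eta$ is polynomial in the number $n$ of nodes and $k$ interface nodes are unresolved, a randomized algorithm solves the system in $n^{1+o(1)}+\widetilde O(k^{\omega/2})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. If $k=0$, the cost is $n$ times a power of $\log(n\eta)$ for every $\eta$. Neither the exponent of $k$ nor the order of the resolution scale can be lowered without a faster algorithm for dense linear systems.

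**Keywords:** Mortar finite elements · High contrast · Graph Laplacian · Fictitious space method · Computational complexity

## 1 Introduction

The mortar method [3] couples independently meshed subdomains by weak continuity conditions. It is well suited to heterogeneous materials, provided that the algebraic system can be solved at a cost that is insensitive to the coefficient.

Much is known about condition numbers. The additive average Schwarz method of [4] handles jumps between subdomains. Using the spectral enrichment of [15], Khademi, Marcinkowski, Acharya and Rahman [8] obtained an $O(H/h)$ bound for coefficients that also jump inside the subdomains and along the interfaces. An adaptive BDDC method for mortar problems is given in [19]; see [1, 23] for related spectral methods. These results move the difficulty to a coarse problem, which in [8] contains all interface unknowns. They do not bound the cost of solving that problem. To our knowledge, the available bounds on the total work for such coefficients either contain a power of the contrast or are those of nested dissection [13], which needs $O(n^{\omega/2})$ operations. Throughout, $\omega\in(2,3]$ is any admissible exponent of matrix multiplication, and $\omega=3$ corresponds to classical linear algebra.

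For conforming elements the question of cost is settled. The stiffness matrix is spectrally equivalent to a graph Laplacian [5], and Laplacian systems are solvable in nearly linear time [10, 21]. The argument does not carry over to mortar elements. A mortar constraint ties several nodal values together with coefficients of both signs, and eliminating the constraints couples all nodes of an interface. Moreover, small departures from Laplacian structure can make a class of systems as hard as general ones [11].

The aim of this paper is to determine when the mortar coupling is a real obstacle, and what it then costs. We call an interface node *resolved* if the coefficient in the first layer of elements, and the two meshes, satisfy a local condition within $O(\log\eta)$ elements of it. Nothing is required of the coefficient away from that layer. Let $k$ be the number of unresolved nodes. It is zero, for example, if the coefficient is constant along the interfaces on pieces of at least $C\log\eta$ elements and the two mesh sizes differ by a fixed factor, such as the ratio $3:2$ used in [8]. Either side may be the mortar side. Our results are as follows.

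1. Up to a factor $O(\log^2\eta)$, the mortar system is equivalent to a graph Laplacian plus $O(k)$ local penalty terms (Theorem 1). For dual multipliers, under a stronger condition on the mesh ratio, both this factor and the resolution scale are $O(1)$ (Theorem 2).
2. For every coefficient of polynomially bounded contrast, the system can be solved in $n^{1+o(1)}+\widetilde O(k^{\omega/2})$ operations. If $k=0$, the cost is nearly linear at any contrast (Theorem 3).
3. Mortar systems whose coefficient is constant on pieces of $c\log\eta$ elements, with $c$ small, can encode dense systems of order almost $\sqrt n$ (Theorem 4). So the exponent $\omega/2$ and the logarithmic scale cannot be improved unless dense systems can be solved faster.

The main observation is that on a short stretch of interface with no narrow gap between conducting regions, each side carries only one significant value. Whatever the constraints do there, they act between two terminals, and a two-terminal network is a single resistor. Its conductance plays the role of the harmonic average in discontinuous Galerkin methods [6], but it has to be computed from the constraints. We combine this with the fictitious space lemma [17], a local form of quasi-monotonicity [7, 18], and the minor sparsifiers of Li and Schild [12]. Iterative solvers and nested dissection were combined for trusses in [9]. The reduction in Section 7 is in the spirit of [11], and it uses ideal transformers [2] and planar crossovers [16].

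The paper is organized as follows. Section 2 states the discrete problem, and Section 3 defines resolved nodes. Section 4 constructs the graph and the preconditioner. The condition number is estimated in Section 5 and the cost in Section 6. Section 7 treats sharpness.

## 2 Discrete problem

Let $\Omega\subset\mathbb R^2$ be a polygonal domain with a geometrically conforming partition into polygons. Each polygon has its own triangulation, and $n$ is the total number of nodes. Let $X_h$ be the product of the spaces of continuous piecewise linear functions on the subdomains that vanish on $\partial\Omega$. We set
$$a(u,v)=\sum_\tau\alpha_\tau\int_\tau\nabla u\cdot\nabla v\,dx,\qquad 1\le\alpha_\tau\le\eta,\qquad \|u\|_a^2=a(u,u),$$
where $\alpha_\tau$ is the mean of the coefficient over the triangle $\tau$.

Each interface $\Gamma$ is a common side of two subdomains. One of them is the mortar side, with trace $u^m$, and the other is the nonmortar side, with trace $u^s$. Nodes of $\Gamma$ other than its endpoints are called *inner* nodes.

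We fix $\sigma\ge2$ and make the following assumptions.

- All angles of all triangles are at least $1/\sigma$.
- On each $\Gamma$, the elements of both trace meshes have lengths in $[h_\Gamma/\sigma,h_\Gamma]$ for some $h_\Gamma$.
- Each nonmortar side has at least two elements.

On $\Gamma$ we use $h_\Gamma$ as the unit of length. Constants $C$ depend only on $\sigma$, and $|\cdot|$ is the Euclidean norm of nodal values. The notation $\widetilde O$ hides powers of $\log(n\eta)$.

Let $s_0,\dots,s_p$ be the nonmortar nodes of $\Gamma$, with hat functions $\phi_0,\dots,\phi_p$. The multipliers $\psi_1,\dots,\psi_{p-1}$ are the functions $\phi_1,\dots,\phi_{p-1}$, with $\phi_0$ added to the first and $\phi_p$ added to the last. Define
$$(Bu)_i=\int_\Gamma(u^s-u^m)\psi_i,\qquad V_h=\{u\in X_h:\ Bu=0\text{ on every }\Gamma\}.$$
Given a linear functional $f$, the problem is to find $u^*\in V_h$ such that
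$$a(u^*,v)=f(v),\qquad v\in V_h.\tag{1}$$
This is the discretization considered in [8]. We denote its matrix by $\mathbf A$.

We record three elementary facts. First, constraint $i$ involves only nodes within distance $2$ of $s_i$.

Second, the block $S=(\int\psi_i\phi_j)_{i,j=1}^{p-1}$ of $B$ is tridiagonal, and in each row the off-diagonal entries sum to at most half the diagonal entry. The Neumann series gives
$$|(S^{-1})_{ij}|\le C\,2^{-|i-j|}\le C\,2^{-|s_i-s_j|}.\tag{2}$$

Third, $\sum_i\psi_i=1$, so the two traces of $v\in V_h$ have the same mean. The ranges of $v$ on adjacent subdomains therefore intersect. Summing the oscillations over the subdomains gives $\max|v|\le C\sqrt n\,\|v\|_a$, and hence
$$|v|\le Cn\|v\|_a,\qquad v\in V_h.\tag{3}$$

## 3 Resolved and unresolved interface nodes

For an inner node $x$ on either side of $\Gamma$, let $d(x)$ be the largest $\alpha_\tau$ among the triangles of its own subdomain that contain $x$. At the endpoints of $\Gamma$ we put $d=\infty$. Set
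$$\rho=2\sigma+4,\qquad \ell=\rho+5+\tfrac12\log_2\eta,\qquad K=60\ell .$$

**Definition 1.** A nonmortar node $\xi$ is *quiet* if the interval $(\xi-\ell,\xi+\ell)$ lies in $\Gamma$ and has the following properties.

- **(Q1)** On each side, $d$ varies by at most a factor $\sigma$ in this interval. Let $d_s$ and $d_m$ be its maxima on the nonmortar and mortar sides.
- **(Q2)** Either $d_s\le\sigma d_m$, or all elements of one side that meet the interval are at least $1+1/\sigma$ times as long as all those of the other side.

**Definition 2.** An inner nonmortar node $x$ is *resolved* if its *window* $[x-K,x+K]\cap\Gamma$ has the following properties.

- **(R1)** Any two nodes $y\ne z$ of the window on the same side are joined by a path of edges of triangles $\tau$ of that subdomain which touch the window and satisfy $\alpha_\tau\ge\min\{d(y),d(z)\}/\sigma$.
- **(R2)** Every subinterval of the window of length $K/4$ contains a quiet node.

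We denote by $k$ the total number of inner nonmortar nodes that are not resolved.

Condition (R1) excludes narrow gaps between two conducting regions, or between such a region and an endpoint of $\Gamma$. In particular, the window contains at most one endpoint. Isolated thin channels are allowed, and the jumps on the two sides need not be aligned.

**Proposition 1.** *On each side of each $\Gamma$, order along $\Gamma$ the triangles that touch an inner node. Suppose that $|\Gamma|>2K$, and that the places where $\alpha_\tau$ changes in this sequence are more than $2K$ apart and more than $2K$ from the endpoints. Suppose also that all elements on one side of $\Gamma$ are at least $1+1/\sigma$ times as long as those on the other. Then $k=0$.*

*Proof.* A window contains at most one change on each side, and none if it contains an endpoint. The triangles carrying the larger value form a connected chain, so (R1) holds. An interval of length $K/4=15\ell$ in the window contains at most two changes. It therefore has an open subinterval of length $5\ell$ without changes. The nonmortar node nearest to the midpoint of that subinterval is quiet. ∎

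## 4 Replacement of the mortar constraints by graph edges

Fix $\Gamma$. Let $Y$ be the space of pairs of traces, and let $Y_0$ be the subspace of pairs vanishing at both endpoints. Define
$$\|w\|_d^2=\sum_{x\text{ inner}}d(x)w(x)^2,\qquad \Phi_\Gamma(u)=\min\{\|w\|_d^2:\ w\in Y_0,\ Bw=Bu\},$$
where the sum runs over both sides. The constraint can be met because $S$ is invertible.

**Segments.** Let $\xi_0$ be the left endpoint of $\Gamma$. Let $\xi_j$ be the first quiet node at distance at least $2\ell$ to the right of $\xi_{j-1}$. When there is no such node, let $\xi_j$ be the right endpoint and stop. We call the chosen quiet nodes *cuts* and the intervals $c_j=[\xi_{j-1},\xi_j]$ *segments*.

Let $\mathcal I_j$ be the set of constraints $i$ with $s_i$ within distance $\rho$ of $c_j$. Let $\mathcal N_j$ be the set of nodes of both sides within distance $\rho+2$ of $c_j$. The constraints in $\mathcal I_j$ involve only nodes in $\mathcal N_j$.

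A segment is *regular* if it contains a resolved node, and *irregular* otherwise. The constraints in the sets $\mathcal I_j$ of irregular segments are called *kept*. Over all interfaces there are at most $Ck$ of them.

A regular segment has length at most $K/2$. Indeed, $(\xi_{j-1}+2\ell,\xi_j)$ contains no quiet node. If $c_j$ were longer, this interval would meet the window of the resolved node in an interval longer than $K/4$, contrary to (R2). Hence $\mathcal N_j$ lies in that window.

**Bridges.** Let $c_j$ be regular. Consider its nodes at distance greater than $\rho+2$ from the cuts. Among them, let $p_j$ maximize $d$ on the nonmortar side, and let $q_j$ maximize $d$ on the mortar side. If $c_j$ contains an endpoint of $\Gamma$, these are the two copies of that endpoint. Since $\ell\ge\rho+5$, condition (Q1) gives
$$d(x)\le\sigma d(p_j),\qquad d(y)\le\sigma d(q_j)\tag{4}$$
for all nonmortar nodes $x$ and mortar nodes $y$ in $\mathcal N_j$.

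Put $\mu_i=\int_\Gamma\psi_i$ and
$$\delta_j(u)=u(p_j)-u(q_j),\qquad g_j=\min\{\|w\|_d^2:\ w\in Y_0,\ (Bw)_i=\mu_i\text{ for }i\in\mathcal I_j\}.\tag{5}$$
Thus $g_j$ is the weighted cost of closing a unit jump along the segment. Since $d\ge1$ and (2) holds, $1/C\le g_j\le C\eta K$. We call the edge $p_jq_j$ a *bridge*.

### 4.1 The preconditioner

On $X_h$ define
$$b(u,u)=\sum_\tau\alpha_\tau\sum_{\text{edges }xy\text{ of }\tau}(u(x)-u(y))^2+K^{-2}\sum_{\text{regular }c_j}g_j\,\delta_j(u)^2+\eta\sum_{i\text{ kept}}(Bu)_i^2,$$
where the last two sums run over all interfaces. Its matrix is
$$\widetilde{\mathbf A}=\mathbf L+\eta\,\mathbf B_*^T\mathbf B_* .$$
Here $\mathbf B_*$ consists of the kept constraints. The matrix $\mathbf L$ is the Laplacian of the graph $G$ of mesh edges and bridges, with the Dirichlet nodes merged into one grounded vertex. By shape regularity, the first sum in $b$ is equivalent to $a(u,u)$.

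Define $\Pi:X_h\to V_h$ by subtracting, on each interface, the minimizer in $\Phi_\Gamma(u)$. The minimizers vanish at the endpoints, so different interfaces do not interfere. Let $B_0$ be the restriction of $B$ to $Y_0$, let $D=\operatorname{diag}(d)$ on the inner nodes, and let $F=B_0D^{-1}B_0^T$. The minimizer is $D^{-1}B_0^TF^{-1}Bu$, and $g_j$ is obtained by solving with the principal submatrix of $F$ on $\mathcal I_j$. The matrix $F$ has bandwidth at most $C$, so all these operations have linear cost.

The preconditioner for (1) is
$$\mathbf P=\Pi\,\widetilde{\mathbf A}^{-1}\Pi^T .$$

## 5 On the estimation of the condition number bound

We first show that different mesh sizes allow the constraints to be inverted locally.

**Lemma 1.** *Let $\xi$ be a quiet node at which the second alternative of (Q2) holds.*

*(a) Suppose that the mortar mesh is the coarser one. If $v\in Y$ and $(Bv)_i=0$ whenever $|s_i-\xi|\le\rho$, then*
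$$\max_{|x-\xi|\le4}|v^m(x)|\le C\max_{|x-\xi|\le\rho}|v^s(x)|.$$

*(b) Suppose that the mortar mesh is the finer one. Let $r$ be supported on the constraints with $|s_i-\xi|\le2$. Then there is $z\in Y_0$, supported on mortar nodes within distance $\rho$ of $\xi$, such that $Bz=r$ and $|z|\le C|r|$.*

*Proof.* On each side of $\xi$, take the nearest coarse node at distance at least $2\sigma+3$. Let $W$ be the largest interval between these two nodes whose endpoints are fine nodes. Then $W$ contains the interval of radius $2\sigma+2$ about $\xi$ and lies within distance $\rho$ of $\xi$. Let $h_f\le1$ be the length of the longest fine element near $\xi$. The coarse nodes $x_1<\dots<x_\nu$ in the interior of $W$ divide it into pieces of length at least $h_f/\sigma\ge\sigma^{-2}$.

We claim that every continuous piecewise linear function $v$ on the coarse mesh satisfies
$$\max_W|v|\le C\max_\varphi\Big|\int v\varphi\Big|,\tag{6}$$
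where $\varphi$ ranges over the fine hat functions supported in $W$.

Suppose first that all these integrals vanish. Choose $U$ with $U''=v$ that vanishes at the first two fine nodes of $W$. Each integral is the difference of two consecutive difference quotients of $U$. Hence the cubic spline $U$ vanishes at all fine nodes of $W$.

There are at least $|W|/h_f+1$ such nodes, whereas $\nu\le|W|/((1+1/\sigma)h_f)+1$. Since $|W|\ge4(\sigma+1)$, there are at least $\nu+4$ of them. Select the two endpoints of $W$, one fine node in each interval $(x_i,x_{i+1})$, and any three further fine nodes. The selected nodes $t_1<\dots<t_{\nu+4}$ satisfy $t_i<x_i<t_{i+4}$ for all $i$. By the Schoenberg–Whitney theorem [20], a cubic spline with simple knots $x_i$ that vanishes at such points is zero. So $v=0$ on $W$.

The numbers of nodes in $W$ are bounded. For fixed numbers, the stated inequalities on the lengths define a compact set of node positions, up to translation. On this set the map from the nodal values of $v$ to the integrals is injective and depends continuously on the positions. This proves (6).

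For (a), apply (6) to $v^m$ and use $\int v^m\psi_i=\int v^s\psi_i$.

For (b), apply (6) to the multipliers. By duality, for each $s_i$ within distance $2$ of $\xi$ there is a combination $z_i$ of mortar hats supported in $W$ such that $|z_i|\le C$ and $\int\lambda z_i=\lambda(s_i)$ for every multiplier $\lambda$. Take $z^m=-\sum_ir_iz_i$ and $z^s=0$. ∎

The next lemma joins corrections that were found separately on the segments.

**Lemma 2.** *Let $u\in Y$. For each segment, let $w_j\in Y_0$ satisfy $(Bw_j)_i=(Bu)_i$ for $i\in\mathcal I_j$. Then*
$$\Phi_\Gamma(u)\le C\sum_j\|w_j\|_d^2 .$$

*Proof.* Let $w\in Y_0$ agree with $w_j$ at the nodes in $(\xi_{j-1},\xi_j]$. Then $\|w\|_d^2\le\sum_j\|w_j\|_d^2$. Moreover $B(w-u)=\sum_jr_j$, where $r_j$ is supported on the constraints within distance $2$ of the cut $\xi_j$.

Fix a cut. Put $v=w_{j+1}-w_j$ and $E_j=\|w_j\|_d^2+\|w_{j+1}\|_d^2$. Near the cut, $w$ equals $w_j$ plus the part of $v$ to the right of $\xi_j$. Hence $|r_j|$ is at most $C$ times the largest value of $|v|$ at a node within distance $4$ of $\xi_j$. Also, $(Bv)_i=0$ for $|s_i-\xi_j|\le\rho$. By (Q1), in the quiet interval we have
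$$d_s\max|v^s|^2+d_m\max|v^m|^2\le CE_j .\tag{7}$$

We distinguish two cases.

*Case 1: $d_s>\sigma d_m$ and the mortar mesh is the finer one.* By (7), $d_m|r_j|^2\le CE_j$. Lemma 1(b) gives $z_j$, supported in the quiet interval, with $Bz_j=r_j$ and $\|z_j\|_d^2\le CE_j$.

*Case 2: all other cuts.* Here $d_s|r_j|^2\le CE_j$. If $d_s\le\sigma d_m$, this follows from (7). Otherwise the mortar mesh is the coarser one, and it follows from (7) and Lemma 1(a). Let $z_j=S^{-1}r_j$ on the nonmortar side and $z_j=0$ on the mortar side. Write $z_j=z_j'+z_j''$, where $z_j'$ is the part in the quiet interval. Then
$$\|z_j'\|_d^2\le Cd_s|r_j|^2\le CE_j .$$
By (2), $|z_j''(x)|\le C2^{-|x-\xi_j|}|r_j|$, and $z_j''(x)=0$ for $|x-\xi_j|<\ell$. The Schur test gives
$$\Big\|\sum_jz_j''\Big\|_d^2\le C\eta\,4^{-\ell}\sum_j|r_j|^2\le C\sum_jE_j,$$
because $\eta4^{-\ell}\le1$ and $d_s\ge1$.

The quiet intervals of different cuts are disjoint. Hence $w-\sum_jz_j$ is admissible in $\Phi_\Gamma(u)$ and satisfies the required bound. ∎

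We now reduce a regular segment to its two terminals. For $u\in X_h$, let $e_j\in Y$ equal $u^s-u(p_j)$ at the nonmortar nodes of $\mathcal N_j$, equal $u^m-u(q_j)$ at its mortar nodes, and vanish elsewhere. If $\mathcal N_j$ contains an endpoint, then $p_j$ and $q_j$ lie there. So $e_j\in Y_0$.

**Lemma 3.** *For every $u\in X_h$ and every regular segment,*
$$(Bu)_i=\delta_j(u)\mu_i+(Be_j)_i,\qquad i\in\mathcal I_j.\tag{8}$$
*Moreover, summing over the regular segments of all interfaces,*
$$\sum_j\|e_j\|_d^2\le CK^2a(u,u).\tag{9}$$

*Proof.* At the nodes of $\mathcal N_j$, the pair $u-e_j$ equals $u(p_j)$ on the nonmortar side and $u(q_j)$ on the mortar side. This gives (8).

Let $a_j$ be the energy of $u$ on the triangles touching the window of the resolved node of $c_j$. There are at most $CK$ such triangles. By (R1) and (4), each inner node $x\in\mathcal N_j$ is joined to the terminal on its side by a path of at most $CK$ edges of these triangles, along which $\alpha_\tau\ge d(x)/\sigma^2$. The Cauchy–Schwarz inequality gives
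$$d(x)e_j(x)^2\le CKa_j .$$
There are at most $CK$ nodes in $\mathcal N_j$, so $\|e_j\|_d^2\le CK^2a_j$. The cuts are at least $2\ell=K/30$ apart. Hence each triangle is counted at most $C$ times, and (9) follows. ∎

**Theorem 1.** *Under the mesh assumptions of Section 2, for every coefficient and every choice of mortar sides,*
$$a(\Pi u,\Pi u)\le CK^2\,b(u,u)\quad(u\in X_h),\qquad b(v,v)\le C\,a(v,v)\quad(v\in V_h).\tag{10}$$
*The matrix $\widetilde{\mathbf A}$ is positive definite, and*
$$\kappa(\mathbf P\mathbf A)\le CK^2\le C(1+\log\eta)^2 .$$
*If $k=0$, then $\widetilde{\mathbf A}$ is a grounded graph Laplacian.*

*Proof.* Let $v\in V_h$. Its penalty term vanishes. If $\delta_j(v)\ne0$, then (8) shows that $-e_j/\delta_j(v)$ is admissible in (5). Hence
$$g_j\delta_j(v)^2\le\|e_j\|_d^2 ,$$
and (9) gives the second inequality in (10).

Now let $u\in X_h$. On a regular segment, take $w_j=e_j+\delta_j(u)w_j^*$, where $w_j^*$ is the minimizer in (5). On an irregular segment, take the nonmortar function $w_j=S^{-1}(1_{\mathcal I_j}Bu)$. It satisfies $\|w_j\|_d^2\le C\eta\sum_{i\in\mathcal I_j}(Bu)_i^2$. These functions meet the hypothesis of Lemma 2. With (9) we obtain
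$$\sum_\Gamma\Phi_\Gamma(u)\le C\Big(K^2a(u,u)+\sum_jg_j\delta_j(u)^2+\eta|\mathbf B_*u|^2\Big)\le CK^2b(u,u).$$
By the definition of $d$, both $\|u-\Pi u\|_a^2$ and $|u-\Pi u|^2$ are at most $C\sum_\Gamma\Phi_\Gamma(u)$. This proves the first inequality in (10). Together with (3), it also gives
$$|u|^2\le Cn^2K^2\,b(u,u),\tag{11}$$
so $\widetilde{\mathbf A}$ is positive definite.

The fictitious space lemma [17] states the following. If $a(\Pi u,\Pi u)\le c_1b(u,u)$ for all $u$, and every $v\in V_h$ has a preimage $u$ with $b(u,u)\le c_2a(v,v)$, then the spectrum of $\mathbf P\mathbf A$ lies in $[1/c_2,c_1]$. Since $\Pi v=v$ on $V_h$, it applies here. ∎

The logarithm came only from the tails of $S^{-1}$. These are absent for the dual multipliers of Wohlmuth [22]. There $\psi_i$ equals $2\phi_i-\phi_{i\pm1}$ on the elements $[s_i,s_{i\pm1}]$, except that it equals $1$ on the first and last elements of $\Gamma$.

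**Theorem 2.** *For dual multipliers, take $\ell=\rho+5$ and replace $1+1/\sigma$ by $4$ in (Q2). Then Theorem 1 holds with $\kappa(\mathbf P\mathbf A)\le C$, independently of $\eta$.*

*Proof.* The matrix $S$ is now diagonal, so $z_j''=0$ in Lemma 2. It remains to verify Lemma 1. Each coarse element near $\xi$ contains three consecutive fine elements.

In case (a), a mortar element contains the supports of two consecutive multipliers. For a linear function $v$ we have $\int v\psi_i=v(s_i)\int\phi_i$. So these two integrals bound $v$ on the element.

In case (b), a nonmortar element contains the supports of two consecutive mortar hats. On this element $\sum\lambda_i\psi_i$ is linear, with end values $2\lambda_i-\lambda_{i+1}$ and $2\lambda_{i+1}-\lambda_i$. Its integrals against the two hats therefore bound $\lambda_i$ and $\lambda_{i+1}$, and duality applies as before. ∎

## 6 On the estimation of the computational cost

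We count operations in exact arithmetic and use three known results.

- **(T1)** [10] Let $\mathbf L$ be a nonsingular grounded Laplacian with $O(n)$ nonzeros. In expected time $O(n\log^3n)$ one can construct, with high probability, a symmetric operator $\mathbf Z$ with $(1-\epsilon)\mathbf L^{-1}\le\mathbf Z\le(1+\epsilon)\mathbf L^{-1}$. One application costs $O(n\log^3n\,\log(1/\epsilon))$. The operator is Richardson iteration with the approximate factorization of [10].
- **(T2)** [12] Consider a connected graph with $O(n)$ edges and polynomially bounded weight ratio, and a set $T$ of its vertices. In $n^{1+o(1)}$ operations one can find, with high probability, a reweighted minor with $\widetilde O(|T|)$ edges in which the vertices of $T$ remain distinct. Its Schur complement on $T$ is spectrally within a factor $2$ of the original one.
- **(T3)** [13] Suppose that every subgraph with $N'$ vertices of the graph of a sparse positive definite matrix of order $N$ has a balanced separator of size $O(\sqrt{N'})$, computable in linear time. Then the matrix can be factored in $O(N^{\omega/2})$ operations, and each solve costs $O(N\log N)$.

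**Theorem 3.** *Assume the setting of Theorem 1 or Theorem 2, and let $0<\varepsilon\le1/2$. A randomized algorithm computes, with high probability, $\tilde u\in V_h$ with $\|\tilde u-u^*\|_a\le\varepsilon\|u^*\|_a$. Its expected cost, including all setup, is*

*(a) $\widetilde O(n\log(1/\varepsilon))$ for every $\eta$, if $k=0$;*

*(b) $n^{1+o(1)}\log(1/\varepsilon)+\widetilde O(k^{\omega/2})$ for every $k$, if $\eta\le n^{c}$ with $c$ fixed.*

*Proof.* The nodes can be classified, and $\widetilde{\mathbf A}$ and $\Pi$ constructed, in $\widetilde O(n)$ operations. By Theorem 1, conjugate gradients need $O(K\log(1/\varepsilon))$ steps if $\widetilde{\mathbf A}^{-1}$ is replaced by any operator within a constant factor of it. For $k=0$, (T1) supplies such an operator, which proves (a).

For (b), let $T$ be the set of non-Dirichlet nodes in the sets $\mathcal N_j$ of the irregular segments. Then $|T|\le Ck$, and $\mathbf B_*$ acts only on $T$. Let $I$ be the set of the remaining non-Dirichlet nodes. Let $\boldsymbol\Sigma$ be the Schur complement of $\mathbf L$ on $T$, and let $\mathbf Hy=(-\mathbf L_{II}^{-1}\mathbf L_{IT}y,\,y)$. Then
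$$\widetilde{\mathbf A}^{-1}=(\mathbf L_{II}^{-1}\oplus0)+\mathbf H\,(\boldsymbol\Sigma+\eta\mathbf B_*^T\mathbf B_*)^{-1}\mathbf H^T.\tag{12}$$

*Step 1: the solves on $I$.* Replace $\mathbf L_{II}^{-1}$ everywhere in (12) by the operator from (T1), and let $\widetilde{\mathbf H}$ be the resulting extension. By (11),
$$\|(\widetilde{\mathbf H}-\mathbf H)y\|_b^2\le\epsilon^2\,y^T\mathbf L_{TT}\,y\le C\epsilon^2\eta\,n^2K^2\,\|\mathbf Hy\|_b^2 .$$
Choose $\epsilon$ to be an inverse power of $n$ such that the last factor in front of $\|\mathbf Hy\|_b^2$ is at most $1/4$. The splitting underlying (12) is $b$-orthogonal, so this perturbation changes (12) by at most a constant factor.

*Step 2: the Schur complement.* Apply (T2) to each component of $G$, with terminals $T$ and the grounded vertex. This gives a minor $G'$ with $\widetilde O(k)$ edges and grounded Laplacian $\mathbf L'$. Replacing $\boldsymbol\Sigma$ by the Schur complement of $\mathbf L'$ costs another constant factor. The middle inverse in (12) is then applied by one solve with
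$$\mathbf A'=\mathbf L'+\eta\mathbf B_*^T\mathbf B_* .$$

*Step 3: separators for $\mathbf A'$.* Shrink the subdomains slightly, so that each interface becomes a gap, and draw the bridges in the gaps. Along each maximal run of irregular segments, add a *ladder* on the nodes of $T$. It consists of edges between consecutive nodes on each side and of noncrossing rungs of bounded length. The ladders have bounded degree, and any two nodes of a kept constraint are at ladder distance at most some constant $C_1$.

By the choice of $p_j$ and $q_j$, the bridges cross neither each other nor the ladders. Thus $G$ without its grounded vertex, together with the ladders, is planar. The same holds for $G'$, since it is a minor of $G$ in which the terminals stay distinct.

Let $U$ be a set of vertices of the graph of $\mathbf A'$. Enlarge it by all terminals within ladder distance $C_1$ of it. The planar separator theorem [14], with unit weights on $U$, gives a separator of size $O(\sqrt{|U|})$ for the enlarged set in this planar graph. Add to the separator all terminals within ladder distance $C_1$ of it. It still has size $O(\sqrt{|U|})$, and it now also separates the edges coming from $\mathbf B_*^T\mathbf B_*$.

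So (T3) applies. The factorization of $\mathbf A'$ costs $\widetilde O(k^{\omega/2})$, and each iteration costs $\widetilde O(n)$. ∎

Part (b) needs no resolution assumption. In particular, the cost is almost linear for every coefficient of polynomial contrast whenever $k\le n^{2/\omega}$. With classical linear algebra, this allows $n^{2/3}$ unresolved nodes.

## 7 On the sharpness of the bounds

We return to the standard multipliers. Let $R\ge3$ and $p=3R+1$. Partition a square into a checkerboard of $N$ subdomains. Black squares carry a uniform $p\times p$ mesh and are nonmortar on all sides. White squares carry a uniform $2p\times2p$ mesh. Each mesh square is cut into two triangles. The nonmortar nodes on a side are $0,1,\dots,p$.

A *circuit* assigns one of three roles to each subdomain.

- A *wire* is a side-connected set of subdomains with $\alpha=\eta$. Different wires have no common side.
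- A *gate* is a black square together with the white square below it. In the black square, $\alpha=\eta$ on the vertical strips over $[0,R]$ and $[2R,p]$. In the white square, $\alpha=\eta$ on the vertical strip over $[R,2R+1]$. Elsewhere in the gate, $\alpha=1$. The left and right neighbours of the black square belong to wires $x$ and $y$, and the lower neighbour of the white square belongs to a wire $z$. Mirror images are allowed.
- All other squares are *background*, with $\alpha=1$. They include the remaining neighbours of each gate and all squares touching $\partial\Omega$.

Define $\lambda_0=0$, $\lambda_1=1$ and $\lambda_{j+1}=-4\lambda_j-\lambda_{j-1}$. Put
$$\theta=5\lambda_R+\lambda_{R-1},\qquad t=\frac1{1+\theta}.$$
The numbers $|\lambda_j|$ increase and are at most $4^{j-1}$, so $4^{-R-1}\le|t|\le1/3$. For $u\in V_h$, let $u_x$ denote its value at a fixed node of the wire $x$.

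**Lemma 4.** *Let $\Lambda=C^RN$, with $C$ a sufficiently large absolute constant.*

*(a) For every $u\in V_h$ and every gate, $|u_z-tu_x-(1-t)u_y|\le\Lambda\,\eta^{-1/2}\|u\|_a$.*

*(b) Suppose that wire values in $[-1,1]$ satisfy $z=tx+(1-t)y$ at every gate. Then they are the wire values of some $v\in V_h$ with $\|v\|_a\le\Lambda$.*

*Proof.* On the interface inside a gate, consider the multiplier $\lambda=\sum_{j=1}^R\lambda_j\psi_{R+j}$. It is supported in $[R,2R+1]$. By the recurrence, it is orthogonal to $\phi_{R+1},\dots,\phi_{2R-1}$. Also,
$$\int\lambda\phi_R=\tfrac16,\qquad \int\lambda(\phi_{2R}+\phi_{2R+1})=\tfrac\theta6 .$$
Hence $\int(u^s-u^m)\lambda$ depends only on the values of $u$ on the three strips. If these are constants $x,y,z$, it equals
$$\tfrac16\big[(x-z)+\theta(y-z)\big],\tag{13}$$
which vanishes exactly when $z=tx+(1-t)y$.

(a) The oscillation of $u$ on a wire square or on a strip is at most $CR\eta^{-1/2}\|u\|_a$. If two such pieces face each other along the support of a multiplier $\psi_i$, the ranges of $u$ on them intersect. So on a wire $x$ and the strips attached to it, $u$ is within $CRN\eta^{-1/2}\|u\|_a$ of $u_x$. Now test the mortar condition with $\lambda$ and use (13).

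(b) Give $v$ the prescribed values at all nodes of the wires and strips. Give it the value $z$ on the whole lower side of each white gate square, and zero at all other nodes. Interfaces between two wire squares, or between a wire and a gate, then satisfy the mortar condition. We correct the others by changing only inner nodes outside the wires and strips.

If the black side is background, use $S^{-1}$. If the white side is background, use the mortar hats at the midpoints of the nonmortar elements. The hat in $[i-1,i]$ enters only constraints $i-1$ and $i$, so the constraints can be satisfied one after another.

Inside a gate, determine the nonmortar values at $R+1,\dots,2R-1$ from the constraints with the same indices. Constraint $2R$ then holds by (13), because $\lambda_R\ne0$. Satisfy constraints $R,R-1,\dots,1$ successively with the midpoint hats in $[0,R]$. Satisfy constraints $2R+1,\dots,p-1$ in the same way with the midpoint hats in $[2R+1,p]$.

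All values are at most $C^R$ in modulus, and $\nabla v=0$ wherever $\alpha=\eta$. The energy bound follows. ∎

**Theorem 4.** *For every $c\ge1$ there is $c'>0$ with the following property. Let $\mathbf G\in\mathbb Z^{m\times m}$ and $\mathbf f\in\mathbb Z^m$, $m\ge2$, have entries of modulus at most $m^c$. Suppose that $\mathbf G\mathbf x=\mathbf f$ has a solution with $|\mathbf x|\le m^c$. In $O(m^2\log^4m)$ operations one can construct a problem (1) on the checkerboard meshes above such that:*

1. *$n=O(m^2\log^4m)$, and $\alpha\in\{1,\eta\}$ with $\eta\le m^{O(1)}$;*
2. *along each side of each interface, $\alpha$ is constant on pieces of at least $c'\log\eta$ elements;*
3. *any $\tilde u\in V_h$ with $\|\tilde u-u^*\|_a\le\frac12\|u^*\|_a$ yields, in $O(m)$ operations, a vector $\tilde{\mathbf x}$ with $|\mathbf G\tilde{\mathbf x}-\mathbf f|\le m^{-c}$.*

*Proof.* Take $R=\lceil\log_2m\rceil+3$, so that $C^R$ and $1/|t|$ are $m^{O(1)}$.

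*Step 1: entries in $\{0,\pm1\}$.* Consider the homogeneous system $\mathbf G\mathbf x-\tau\mathbf f=0$. For each unknown $\zeta$, introduce its multiples by powers of two through the equations $\zeta_0=\zeta$, $\zeta_b'=\zeta_b$ and $\zeta_{b+1}=\zeta_b+\zeta_b'$. Expanding the entries in binary gives a system $\mathbf M\mathbf y=0$ with entries in $\{0,\pm1\}$ and $O(m\log m)$ rows and columns. The vector $\mathbf y$ contains $\mathbf x$ and $\tau$, and
$$|\mathbf G\mathbf x-\tau\mathbf f|\le m^{O(1)}|\mathbf M\mathbf y|.$$
There is an exact solution with $\tau=1$ and $|\mathbf y|\le m^{O(1)}$.

*Step 2: two arrangements of gates.* With an auxiliary wire $w$, the three gates
$$w=tx+(1-t)y,\qquad w=tx'+(1-t)y,\qquad w=tx'+(1-t)y'$$
impose exactly $x'=x$ and $y'=y$. They can be drawn without crossings, with $w$ in the centre and $x,y,x',y'$ in this cyclic order around it. So they can replace a crossing of two wires.

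Next, the two gates
$$w=tx^++(1-t)v^-,\qquad w=tx^-+(1-t)v^+$$
impose $(1-t)(v^+-v^-)=t(x^+-x^-)$. Add a second such pair, with $y^\pm$ in place of $x^\pm$, the same $v^\pm$, and a new wire in place of $w$. The four gates impose exactly
$$y^+-y^-=x^+-x^-.\tag{14}$$
In both arrangements the auxiliary values can be chosen at most $C$ times the others. Each resulting relation is a combination of gate equations with coefficients at most $C/|t|$.

*Step 3: the circuit.* Represent $\mathbf y_j$ as the difference of two vertical wires $x_j^\pm$. Represent row $i$ of $\mathbf M$ by a closed horizontal chain of wires whose value changes by $\mathbf M_{ij}(x_j^+-x_j^-)$ at column $j$. This is done by (14), or by a plain connection if $\mathbf M_{ij}=0$. Closing the chain imposes the $i$th equation.

Replace all crossings as in Step 2. The result is an array of cells of finitely many types, each with a planar drawing on a bounded block of the checkerboard. Hence $N=O(m^2\log^2m)$ and $n=O(m^2\log^4m)$.

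For $u\in V_h$, let $\mathbf x(u)$ and $\tau(u)$ be the corresponding differences of wire values. Each row equation is a combination of $m^{O(1)}$ gate equations. By Lemma 4, there is $\Lambda_1=m^{O(1)}$, independent of $\eta$, such that
$$|\mathbf G\mathbf x(u)-\tau(u)\mathbf f|\le\Lambda_1\eta^{-1/2}\|u\|_a,\qquad u\in V_h,\tag{15}$$
and such that some $v\in V_h$ has $\tau(v)=1$ and $\|v\|_a\le\Lambda_1$.

*Step 4: the load.* Take $f(u)=\tau(u)$ in (1). Since $a(u^*,v)=1$, we have $\|u^*\|_a\ge1/\Lambda_1$. For $\tilde u$ as in the statement,
$$\tau(\tilde u)=a(u^*,\tilde u)\ge\tfrac12\|u^*\|_a^2,\qquad \|\tilde u\|_a\le\tfrac32\|u^*\|_a .$$
By (15), the vector $\tilde{\mathbf x}=\mathbf x(\tilde u)/\tau(\tilde u)$ has residual at most $3\Lambda_1^2\eta^{-1/2}$. Choose $\eta=9\Lambda_1^4m^{2c}$. Then $\log\eta=O(\log m)=O(R)$, and every piece of the coefficient is at least $R$ elements long. ∎

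Since $k\le n$, a solver with cost $n^{1+o(1)}+k^{\beta+o(1)}$, $\beta\ge1$, would solve these dense systems in $m^{2\beta+o(1)}$ operations. For $\beta<\omega/2$ this is less than the $m^\omega$ operations of elimination, and we know of no method that achieves it.

The instances of Theorem 4 also satisfy the hypotheses of Proposition 1, except that $2K=O(\log\eta)$ is replaced by $c'\log\eta$. A nearly linear time solver under that weaker hypothesis would therefore solve dense systems in $m^{2+o(1)}$ operations.

## 8 Conclusion

For planar mortar problems of polynomially bounded contrast, we have shown that the cost beyond almost linear time is governed by the number of unresolved interface nodes. Each resolved segment acts as a single resistor. The remaining $k$ nodes cost $\widetilde O(k^{\omega/2})$ operations, and in the worst case they are as hard as a dense system of order about $\sqrt k$. Resolution on a scale of order $\log\eta$ suffices for the standard multipliers, and a bounded scale suffices for dual multipliers.

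The lower bound is a reduction, so it is conditional on the difficulty of dense systems. The upper bounds are asymptotic and assume exact arithmetic; we have not optimized the constants or performed numerical experiments. Stretches where the two mesh sizes nearly coincide and the nonmortar coefficient is much the larger one count as unresolved. The three-dimensional problem remains open.
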